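# A short proof of a corrected consistency theorem for Haar–Fisz volatility matrix estimation

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short proof of interval-wise operator-norm bounds for the Haar–Fisz volatility matrix estimator of Fryzlewicz (2013). The setting is that of the original theorem: independent Gaussian returns with bounded variances, polynomially growing dimension, and a piecewise-constant covariance matrix that is sparse on the interval of interest, with detectable nonzero entries and detectable neighbouring change-points. The proof uses one elementary maximal inequality and one explicitly chosen Haar coefficient per change-point. Apart from a misprint, the original statement needs two repairs, and we show that it is false without them. First, the time-domain threshold and the error bounds acquire a constant factor, which equals one unless a product of two marginal variances approaches or exceeds twice its value on the interval. Second, the bound for the inverse requires the estimation error to be small relative to the least eigenvalue. A minor change to the bias correction removes the constant factor altogether.

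*Some key words:* Change-point; Haar–Fisz transformation; High dimensionality; Maximal inequality; Sparsity; Thresholding; Volatility matrix.

## 1. Introduction

An estimator of the covariance matrix of many asset returns has to cope with both high dimension and change over time. For stationary data, Bickel & Levina (2008) and El Karoui (2008) showed that entrywise thresholding recovers a sparse covariance matrix in the operator norm. For a single non-stationary series, Fryzlewicz et al. (2006) estimated piecewise-constant volatility by thresholding studentized Haar coefficients, following the Haar–Fisz method of Fryzlewicz & Nason (2004). Fryzlewicz (2013) combined the two approaches. His Theorem 1 asserts that, on an interval of constancy, the resulting estimator finds the zeros of the matrix and attains an error rate governed by the length of that interval.

The argument given there, which is the only one we know of, treats three special cases in three lemmas and obtains the general case by analogy. It takes its tail bounds from the large-deviation theorem of Rudzkis et al. (1978). It handles studentization by balancing the tail of each numerator against that of its denominator, and it detects change-points through an energy decomposition over all scales.

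In this work we treat the general case directly, with a single lemma that needs only the inequalities of Markov and Ville. The lemma has a relative slack of $1/\log T$, where $T$ is the sample size. This slack absorbs every error due to studentization, so no tails have to be balanced. The lemma is also uniform over all intervals containing a given one, so it accounts for the dependence of the averaging intervals on the data, a point the earlier argument does not address. The energy decomposition is replaced by the evaluation of one Haar coefficient.

We do not prove the original statement word for word, because it is false. A covariance can stay constant while the two variances grow, in which case the estimator averages over noisier data than its threshold allows for. Our Theorem 1 keeps the original estimator, class of models and rates, and accounts for this effect by a constant $\kappa\ge1$. When $\kappa=1$, the thresholds and the error bound have exactly their original constants. The bound for the inverse also needs a smallness condition. Section 3·2 lists the differences, and §4 gives the counterexamples.

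The overall plan is that of Fryzlewicz (2013): coefficients inside the interval are discarded, a coefficient near each neighbouring change-point survives, and thresholding finds the zeros. The passage from entries to operator norms follows Bickel & Levina (2008). Exponential bounds from the inequality of Ville (1939) are classical; see Howard et al. (2020). Integrating that inequality to bound an exponential moment of a running maximum is also known; see Grünwald et al. (2023, Propositions 6 and 35). We apply this device on both sides of an interval.

## 2. The multivariate model

Let $T$ be a power of two, and let $X_t=(X_{1,t},\ldots,X_{p,t})^{\mathrm T}\sim N\{0,\Sigma(t/T)\}$ $(t=1,\ldots,T)$ be independent. The entries $c_{i,l}(u)$ of $\Sigma(u)$ are left-continuous piecewise-constant functions on $(0,1]$, which may depend on $T$, and $\rho_{i,l}(u)$ are the corresponding correlations. The variances $c_{i,i}(u)=\sigma_i^2(u)$ are bounded above and away from zero. We understand these bounds to be uniform, so that $0<b\le c_{i,i}(u)\le B$ for all $i$, $u$ and $T$.

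For a given pair $(i,l)$, put $Y_t=X_{i,t}X_{l,t}$. The sum and the difference of $X_{i,t}/\sigma_i$ and $X_{l,t}/\sigma_l$ are independent. By polarization, $Y_t$ is therefore distributed as
$$
\alpha_+U_+^2+\alpha_-U_-^2,\qquad \alpha_\pm=(c_{i,l}\pm\sigma_i\sigma_l)/2, \tag{1}
$$
where $U_\pm$ are independent standard normal variables and the functions are evaluated at $t/T$. In particular, $Y_t$ has a density, its mean is $c_{i,l}$, and
$$
\operatorname{var}(Y_t)=2(\alpha_+^2+\alpha_-^2)=c_{i,i}c_{l,l}+c_{i,l}^2\le 2c_{i,i}c_{l,l}. \tag{2}
$$

## 3. Haar–Fisz estimation of $\Sigma(u)$

### 3·1. *Estimator and theory*

For an interval $A\subseteq(0,1]$, let $n_A$ be the number of design points $t/T$ in $A$, and let $s_A=s_A^{(i,l)}$ be the average of $Y_t$ over these points. Fix $\delta\in(0,1)$. Let $\mathcal D$ be the set of dyadic intervals $S=((k-1)2^{-j},k2^{-j}]\subseteq(0,1]$ with $n_S\ge T^\delta$; there are fewer than $2T^{1-\delta}$ of them. The Haar vector $\psi_S(t)$ equals $n_S^{-1/2}$ when $t/T$ is in the left half of $S$, equals $-n_S^{-1/2}$ in the right half, and vanishes elsewhere.

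In this notation, the hard-thresholding estimator of Fryzlewicz (2013) is computed as follows for each pair $(i,l)$. Estimates are taken to be constant on each cell $((t-1)/T,t/T]$.

*Step 1.* For $S\in\mathcal D$, compute $d_S=\sum_t\psi_S(t)Y_t$.

*Step 2.* Put $f_S=d_S\hat v_S^{-1/2}$, where $\hat v_S=s_S^{(i,i)}s_S^{(l,l)}+(s_S^{(i,l)})^2$.

*Step 3.* Retain $S$ if $|f_S|>\lambda$.

*Step 4.* Put $\hat c_{i,l}(t/T)=s_{(0,1]}+\sum_{S\text{ retained}}d_S\psi_S(t)$.

*Step 5.* On each maximal interval $K$ on which $\hat c_{i,l}$ is constant, put $\tilde c_{i,l}=s_K$.

*Step 6.* Form $\bar\Sigma^{(h)}(u)$ from $\{\tilde c_{i,l}(u)\}$ by setting to zero each off-diagonal entry with $|\tilde c_{i,l}(u)|\le\lambda_1\{\tilde c_{i,i}(u)\tilde c_{l,l}(u)\}^{1/2}$.

We also consider the following alternative to Step 5. It is close to the use of a common interval that Fryzlewicz (2013, §4·1) recommends on empirical grounds.

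*Step 5′.* On each maximal interval $K$ on which $\hat c_{i,l}$, $\hat c_{i,i}$ and $\hat c_{l,l}$ are all constant, put $\tilde c_{i,l}=s_K$.

Suppose that $\Sigma(u)$ is constant on an interval $\mathcal I$. Let $\underline c$ and $\bar c$ be the smallest and largest diagonal entries of $\Sigma(\mathcal I)$. Let $\mathcal H_{i,l}\supseteq\mathcal I$ be the maximal interval on which $c_{i,l}(u)$ is constant, so that its endpoints in $(0,1)$ are the change-points of $c_{i,l}$ nearest to $\mathcal I$. Fix constants $\kappa\ge1$ and $\omega\in[1,2)$ such that
$$
c_{i,i}(u)c_{l,l}(u)\le\omega\kappa^2c_{i,i}(\mathcal I)c_{l,l}(\mathcal I)\qquad(u\in\mathcal H_{i,l};\ i,l=1,\ldots,p). \tag{3}
$$
This excludes no model, since $\kappa=B/b$ always qualifies. We write $\|\cdot\|$ for the operator norm.

**Theorem 1.** *Assume the following, for constants $C_3,\zeta>0$ and $\beta\in[0,1-\delta)$.*

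*(i) The matrix $\Sigma(u)$ is constant on an interval $\mathcal I\in\mathcal D$.*

*(ii) For all $i,l$, each endpoint of $\mathcal H_{i,l}$ in $(0,1)$ lies in some $\mathcal J\in\mathcal D$ that is disjoint from $\mathcal I$, contains no other change-point of $c_{i,l}$, and satisfies*
$$
\int_{\mathcal J}\Big\{c_{i,l}(u)-|\mathcal J|^{-1}\int_{\mathcal J}c_{i,l}(z)\,dz\Big\}^2du\ge C_3T^{-\beta}. \tag{4}
$$

*(iii) Each row of $\Sigma(\mathcal I)$ has at most $c_0=c_0(p)$ nonzero entries, and $p=O(T^\zeta)$.*

*Let $a=a_{p,T}\in(0,1)$ satisfy $1/a=O(T^\zeta)$, and put*
$$
\varpi=2\kappa\bar c\left\{\frac{\log(pc_0/a)}{T|\mathcal I|}\right\}^{1/2}.
$$
*Suppose that, for some constant $C$, the thresholds satisfy*
$$
\{2\log(p^2T^{1-\delta}/a)\}^{1/2}\le\lambda\le C\log^{1/2}T, \tag{5}
$$
$$
\kappa\left\{\frac{2\log(p^2/a)}{T|\mathcal I|}\right\}^{1/2}\le\lambda_1\le\frac{\min_{\rho_{i,l}(\mathcal I)\ne0}|\rho_{i,l}(\mathcal I)|-\varpi/\bar c}{1+\varpi/\underline c}. \tag{6}
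$$
*Then, for some constant $C_1$, the following statements hold with probability at least $1-C_1a$.*

*(a) The estimator $\bar\Sigma^{(h)}(u)$ is constant on $\mathcal I$. Its $(i,l)$ entry there is zero if $c_{i,l}(\mathcal I)=0$. Otherwise it is the average of $X_{i,t}X_{l,t}$ over an interval $\mathcal K_{i,l}$ with $\mathcal I\subseteq\mathcal K_{i,l}\subseteq\mathcal H_{i,l}$.*

*(b) The error satisfies $\|\bar\Sigma^{(h)}(\mathcal I)-\Sigma(\mathcal I)\|\le c_0\varpi$.*

*(c) If the correlation matrix on $\mathcal I$ has least eigenvalue at least $\epsilon_0>0$, and $c_0\varpi\le\epsilon_0\underline c/2$, then*
$$
\|\bar\Sigma^{(h)}(\mathcal I)^{-1}-\Sigma(\mathcal I)^{-1}\|\le2(\epsilon_0\underline c)^{-2}c_0\varpi .
$$

*If Step 5′ replaces Step 5, all of this holds with $\kappa=1$, whether or not (3) does.*

### 3·2. *Relation to the original statement*

Theorem 1 differs from Theorem 1 of Fryzlewicz (2013), which we have consulted in the author's manuscript version, in three respects.

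First, the original version of (4) has $|\mathcal J|$ in place of $|\mathcal J|^{-1}$. This is a misprint: the condition is described and used there as a lower bound on a variance, and read literally it would admit arbitrarily small jumps.

Second, the original takes $\kappa=1$ in every model. By (3), this is valid whenever the products $c_{i,i}(u)c_{l,l}(u)$ on $\mathcal H_{i,l}$ exceed their values on $\mathcal I$ by at most a fixed factor below two. That includes all models with time-constant marginal variances, which are the only ones treated in the three original lemmas. Example 1 shows that it is not valid in general.

Third, the original part (c) has no smallness condition on $c_0\varpi$. For fixed $\epsilon_0$, our condition holds for large $T$ whenever the bound in (b) tends to zero, so nothing is lost in any regime where the theorem asserts consistency. Example 2 shows that it cannot simply be deleted.

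## 4. Examples

*Example 1.* Fix $\kappa\ge1$ and put $L=100\kappa$. Let $\Sigma(u)=I_p$ for $u\le3/4$ and $\Sigma(u)=LI_p$ for $u>3/4$, where $I_p$ is the identity matrix. Take $\mathcal I=(0,1/2]$, $p=T^{16}$, $a=1/T$ and $c_0=1$. Let $\lambda$ be any threshold satisfying (5), and let $\lambda_1$ be the lower limit in (6).

Only the diagonal entries have a change-point. They satisfy (ii) with $\mathcal J=(1/2,1]$ and $\beta=0$, under either reading of (4). For large $T$, every hypothesis of Theorem 1 other than (3) thus holds. Nevertheless, we show in the Appendix that the estimator of Steps 1–6 satisfies
$$
\operatorname{pr}\{\|\bar\Sigma^{(h)}(\mathcal I)-\Sigma(\mathcal I)\|\ge T^7\}\to1, \tag{7}
$$
because many zero entries survive Step 6. With $\kappa=1$, this contradicts parts (a) and (b) of the original theorem. For general $\kappa$, it shows that the factor in the lower limit of (6) must grow in proportion to the variance ratio $L$ in this family, as (3) prescribes.

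*Example 2.* Let $\Sigma(u)$ be constant, with unit diagonal and all other entries equal to $1/2$. Take $\mathcal I=(0,1]$, $p=c_0=2T$, $a=1/T$, $\kappa=1$ and $\epsilon_0=1/2$, with both thresholds at their lower limits. The original hypotheses for part (c) hold for large $T$. By part (a), with probability tending to one the estimator equals $T^{-1}\sum_tX_tX_t^{\mathrm T}$. This matrix has rank at most $T<p$, so it has no inverse.

## A. Proofs

Put $\eta=1/\log T$. Throughout, $T$ is large. The meaning of this, and of $O(\cdot)$ and $o(\cdot)$, depends only on the fixed constants in the hypotheses. We use Ville's inequality: a nonnegative supermartingale $(Q_k)$ with $Q_0=1$ satisfies $\operatorname{pr}(\max_kQ_k\ge y)\le1/y$ for all $y>0$.

**Lemma 1.** *Fix a pair $(i,l)$, signs $e_t\in\{-1,1\}$, and intervals $A\subseteq H$ with $n_A\ge T^\delta/2$. Suppose that $\operatorname{var}(Y_t)\le v$ on $A$ and $\operatorname{var}(Y_t)\le\omega v$ on $H$, for a constant $\omega\in[1,2)$. Let $0<z=O(\log^{1/2}T)$. Then, with probability $1-O(e^{-z^2/2})$, every interval $K$ with $A\subseteq K\subseteq H$ satisfies*
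$$
\Big|n_K^{-1}\sum_{t/T\in K}e_t(Y_t-EY_t)\Big|<(1-\eta)z(v/n_A)^{1/2}.
$$

*Proof.* Put $Z_t=e_t(Y_t-EY_t)v^{-1/2}$. For a standard normal $U$ and $|x|\le1/4$,
$$
\log Ee^{x(U^2-1)}=-x-\tfrac12\log(1-2x)=x^2+O(|x|^3).
$$
By (2), $|\alpha_\pm|\le v^{1/2}$ on $H$. Hence (1) gives $\log Ee^{xZ_t}=x^2\operatorname{var}(Y_t)/(2v)+O(|x|^3)$ there.

Let $\theta=(1-\eta)zn_A^{-1/2}$, which tends to zero, and let $W_t=\exp\{\theta(Z_t-\theta)\}$. Fix $q\in(1,2/\omega)$. Then
$$
\begin{aligned}
\log EW_t&\le-\theta^2/2+O(\theta^3)&&\text{on }A,\\
\log EW_t^q&\le-q(1-q\omega/2)\theta^2+O(\theta^3)\le0&&\text{on }H.
\end{aligned}
$$
Form the successive products of the $W_t$ in $H\setminus A$, moving away from $A$ to the left. Let $M_-$ be the largest of them, including the empty product $1$, and define $M_+$ likewise on the right. On each side the $q$th powers of the products form a supermartingale. Ville's inequality gives $\operatorname{pr}(M_\pm\ge y)\le y^{-q}$, whence $EM_\pm\le q/(q-1)$.

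If the average of $Z_t$ over some $K$ is at least $\theta$, then
$$
1\le\prod_{t/T\in K}W_t\le M_-M_+\prod_{t/T\in A}W_t .
$$
The factors on the right are independent. By Markov's inequality, this event has probability at most
$$
\{q/(q-1)\}^2\exp\{-n_A\theta^2/2+O(n_A\theta^3)\}.
$$
This is $O(e^{-z^2/2})$, because $n_A\theta^2=(1-\eta)^2z^2=z^2+O(1)$ and $n_A\theta^3\le z^3n_A^{-1/2}\to0$. Reversing the signs $e_t$ gives the other tail. □

*Proof of Theorem 1.* Bounded values of $T$ are covered by enlarging $C_1$, since $1/a=O(T^\zeta)$. We may assume $c_0\le p$, because replacing $c_0$ by $\min(c_0,p)$ preserves the hypotheses and strengthens the conclusions. Write $c_{i,l}$ and $\rho_{i,l}$ for the values on $\mathcal I$, and put
$$
g_{i,l}=(c_{i,i}c_{l,l})^{1/2},\qquad v_{i,l}=g_{i,l}^2+c_{i,l}^2,\qquad r=\varpi/\bar c=o(\eta).
$$

With probability $1-O(a)$, the following bounds hold for all pairs $(i,l)$ and all the intervals indicated:
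$$
|s_A-Es_A|=O\{(n_A^{-1}\log T)^{1/2}\}\qquad(n_A\ge T^\delta/2), \tag{A1}
$$
$$
|d_S|<(1-\eta)\lambda v_{i,l}^{1/2}\qquad(S\in\mathcal D,\ S\subseteq\mathcal I), \tag{A2}
$$
$$
|s_K|<(1-\eta)\lambda_1g_{i,l}\qquad(c_{i,l}=0,\ \mathcal I\subseteq K\subseteq\mathcal H_{i,l}), \tag{A3}
$$
$$
|s_K-c_{i,l}|<rg_{i,l}\qquad(c_{i,l}\ne0,\ \mathcal I\subseteq K\subseteq\mathcal H_{i,l}). \tag{A4}
$$
To see this, apply Lemma 1 with $z^2=2\log(N/a)$ and the following choices.

| Bound | $(A,H)$ | $e_t$ | $v$ | $N$ |
|---|---|---|---|---|
| (A1) | $(A,A)$ | $1$ | $2B^2$ | $p^2T^2$ |
| (A2) | $(S,S)$ | sign of $\psi_S(t)$ | $v_{i,l}$ | $p^2T^{1-\delta}$ |
| (A3) | $(\mathcal I,\mathcal H_{i,l})$ | $1$ | $\kappa^2g_{i,l}^2$ | $p^2$ |
| (A4) | $(\mathcal I,\mathcal H_{i,l})$ | $1$ | $2\kappa^2g_{i,l}^2$ | $pc_0$ |

The variance conditions follow from (2) and (3). The right-hand sides of (A2)–(A4) come from the lower limits in (5) and (6) and the definition of $\varpi$. Each row needs at most $2N$ applications of the lemma, and each application fails with probability $O(a/N)$. From now on, assume (A1)–(A4).

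*The initial estimate is constant on $\mathcal I$.* Let $S\in\mathcal D$ with $S\subseteq\mathcal I$. By (A1) and $v_{i,l}\ge b^2$,
$$
\hat v_S=v_{i,l}+o(\eta)\ge(1-\eta)^2v_{i,l}.
$$
By (A2), $S$ is not retained. Every other Haar vector is constant on the dyadic interval $\mathcal I$, and hence so is $\hat c_{i,l}$. Let $\mathcal K_{i,l}\supseteq\mathcal I$ be its maximal interval of constancy.

*This interval stops at or before each change-point.* Let $\tau\in(0,1)$ be an endpoint of $\mathcal H_{i,l}$, let $\Delta$ be the jump of $c_{i,l}(u)$ at $\tau$, and take $\mathcal J$ from (ii). Let $x$ be an endpoint of $\mathcal J$ nearest to $\tau$, and put $m=|\tau-x|\le|\mathcal J|/2$. The left side of (4) equals $\Delta^2m(1-m/|\mathcal J|)$, so
$$
\Delta^2mT\ge C_3T^{1-\beta}.
$$
Since $|\Delta|\le2B$ and $1-\beta>\delta$, we have $mT\ge T^\delta$. Thus the dyadic interval $S\subseteq\mathcal J$ with endpoint $x$ and $2m\le|S|<4m$ belongs to $\mathcal D$.

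On $S$, the function $c_{i,l}(u)$ is a constant plus $\pm\Delta$ times the indicator of the interval between $x$ and $\tau$. That interval lies in one half of $S$ and contains at least $mT/2$ design points. Therefore
$$
|Ed_S|\ge|\Delta|\,\frac{mT/2}{(4mT)^{1/2}}\ge\tfrac14(C_3T^{1-\beta})^{1/2}.
$$
Applying (A1) to $S$ and its two halves gives $\hat v_S=O(1)$ and $d_S-Ed_S=O(\log^{1/2}T)$. Since $\lambda\le C\log^{1/2}T$, the interval $S$ is retained.

Consider the increment of $\hat c_{i,l}$ across the endpoint of $S$ that faces $\mathcal I$. It is a linear combination of Haar coefficients in which $d_S$ has nonzero weight. As the Haar vectors are linearly independent, it belongs to a finite, non-random list of nonzero linear forms in $(Y_1,\ldots,Y_T)$. This vector has a density, so almost surely none of these forms vanishes. Thus $\hat c_{i,l}$ jumps at that endpoint, which lies between $\tau$ and $\mathcal I$. We conclude that
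$$
\mathcal I\subseteq\mathcal K_{i,l}\subseteq\mathcal H_{i,l}. \tag{A5}
$$

*Thresholding finds the zeros.* By (A5), the bounds (A3) and (A4) apply to $\tilde c_{i,l}=s_{\mathcal K_{i,l}}$, the value from Step 5 on $\mathcal I$. Applied to the diagonal entries, (A4) shows that the threshold in Step 6 lies between $(1-r)\lambda_1g_{i,l}$ and $(1+r)\lambda_1g_{i,l}$. If $c_{i,l}=0$, the entry is set to zero, by (A3) and $r\le\eta$. If $c_{i,l}\ne0$, then (A4) and (6) give
$$
|\tilde c_{i,l}|>(|\rho_{i,l}|-r)g_{i,l}\ge(1+\varpi/\underline c)\lambda_1g_{i,l}\ge(1+r)\lambda_1g_{i,l},
$$
so the entry is kept. This proves (a).

*The norm bounds follow.* Write $\bar\Sigma=\bar\Sigma^{(h)}(\mathcal I)$ and $\Sigma=\Sigma(\mathcal I)$. By (a) and (A4), each row of $\bar\Sigma-\Sigma$ has at most $c_0$ nonzero entries, each of modulus at most $r\bar c=\varpi$. The operator norm of a symmetric matrix is at most its largest absolute row sum, which proves (b). Under the conditions of (c), the least eigenvalue of $\Sigma$ is at least $\epsilon_0\underline c$, and by (b) that of $\bar\Sigma$ is at least $\epsilon_0\underline c/2$. The identity $\bar\Sigma^{-1}-\Sigma^{-1}=\bar\Sigma^{-1}(\Sigma-\bar\Sigma)\Sigma^{-1}$ now gives (c).

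Finally, (A1), (A2) and (A5) did not use (3). Step 5′ averages over $\mathcal K_{i,l}\cap\mathcal K_{i,i}\cap\mathcal K_{l,l}$, which by (A5) contains $\mathcal I$ and lies in $\mathcal H_{i,l}\cap\mathcal H_{i,i}\cap\mathcal H_{l,l}$. On this last interval, the inequality in (3) holds with $\kappa=\omega=1$. Using it in place of $\mathcal H_{i,l}$ in (A3) and (A4) proves the final assertion. □

*Proof of (7).* With probability tending to one, (A1), (A2) and (A5) hold, since they do not depend on (3). On this event the estimator is constant on $\mathcal I$, and $\tilde c_{l,l}(\mathcal I)\le2$ for all $l$. We examine the entries $(1,l)$ with $l\ge2$.

For $S\in\mathcal D$, let $L_S$ be the maximum of $c_{1,1}(u)$ on $S$. The average of each variance over $S$ is at least $(L_S+3)/4$, so (A1) gives $\hat v_S^{1/2}\ge L_S/4$. Hence $S$ can be retained only if $|d_S|>\lambda L_S/4$. Apply Lemma 1 with $A=H=S$, the signs of $\psi_S$, $v=L_S^2$ and $z=\lambda/4$. Since $\lambda^2\ge64\log T$, the last event has probability $O(T^{-2})$. The expected number of indices $l$ for which it occurs for some $S$ is thus $O(pT^{-1-\delta})$. With probability tending to one, therefore, $\mathcal K_{1,l}=(0,1]$ for all but at most $p/T$ indices $l\ge2$.

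Given $X_{1,1},\ldots,X_{1,T}$, the averages $s^{(1,l)}_{(0,1]}$ are independent $N(0,V)$ variables, where $V=T^{-2}\sum_tc_{1,1}(t/T)X_{1,t}^2$. As $TV\to(3+L^2)/4$ in probability, $V\ge2500\kappa^2/T$ with probability tending to one. Since $\lambda_1^2=132\kappa^2T^{-1}\log T$, we then have $(2\lambda_1)^2/V\le(\log T)/4$. Each average consequently exceeds $2\lambda_1$ in modulus with conditional probability at least $T^{-1/2}$. By Chebyshev's inequality, at least $pT^{-1/2}/2$ of them do so, with probability tending to one.

On the intersection of these events, at least $pT^{-1/2}/2-p/T\ge T^{15}$ off-diagonal entries of the first row survive Step 6, each with modulus above $2\lambda_1>T^{-1/2}$. The first row of $\bar\Sigma^{(h)}(\mathcal I)-\Sigma(\mathcal I)$ then has Euclidean norm at least $T^7$, which proves (7). □

## References

BICKEL, P. J. & LEVINA, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577–2604.

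EL KAROUI, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. *Ann. Statist.* **36**, 2717–2756.

FRYZLEWICZ, P. (2013). High-dimensional volatility matrix estimation via wavelets and thresholding. *Biometrika* **100**, 921–938.

FRYZLEWICZ, P. & NASON, G. P. (2004). A Haar–Fisz algorithm for Poisson intensity estimation. *J. Comp. Graph. Statist.* **13**, 621–638.

FRYZLEWICZ, P., SAPATINAS, T. & SUBBA RAO, S. (2006). A Haar–Fisz technique for locally stationary volatility estimation. *Biometrika* **93**, 687–704.

GRÜNWALD, P. D., PÉREZ-ORTIZ, M. F. & MHAMMEDI, Z. (2023). Exponential stochastic inequality. arXiv:2304.14217.

HOWARD, S. R., RAMDAS, A., MCAULIFFE, J. & SEKHON, J. (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. *Probab. Surveys* **17**, 257–317.

RUDZKIS, R., SAULIS, L. & STATULEVICIUS, V. (1978). A general lemma on probabilities of large deviations. *Lithuanian Math. J.* **18**, 226–238.

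VILLE, J. (1939). *Étude Critique de la Notion de Collectif*. Paris: Gauthier-Villars.
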